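\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[authoryear, round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{On the Miscoverage of Universal Inference: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{T25} approximates the miscoverage probability of universal inference under model misspecification by an explicit Gaussian expression. This manuscript gives a short proof of that approximation. One $L^2$ estimate, obtained from the nonnegativity of densities, identifies the variance of the split log-likelihood ratio and also gives its asymptotic normality. The only limit theorem used is Lindeberg's. For a fixed model and class of distributions, we recover the uniform limit in full and remove one of its assumptions. The finite-sample inequality is false as originally stated, as a counterexample shows. We prove it with one additional term, which is absorbed under a moment bound that the original proof uses without assuming it. The same estimate gives a corrected coverage theorem for the studentized and bias-corrected confidence set.
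\end{abstract}
\noindent\textit{Keywords---} Universal Inference, Quadratic Mean Differentiability, Lindeberg Condition, Model Misspecification, Bias Correction
\tableofcontents

\section{Introduction}
Universal inference \citep{WRB20} builds a confidence set from a likelihood ratio and a split of the data. Take independent and identically distributed observations $Z_1,\ldots,Z_N$ and a model with densities $\{p_\theta:\theta\in\Theta\}$. Divide the indices into $D_1$ and $D_2$ with $|D_2|=n$, and let $\widehat\theta_1$ be any estimator based on $D_1$. For $\alpha\in(0,1)$, the confidence set is
\begin{align}\label{eq:ui}
\mathrm{CI}^{\mathrm{UI}}_{n,\alpha}=\bigg\{\theta\in\Theta:\sum_{i\in D_2}\log\frac{p_{\widehat\theta_1}(Z_i)}{p_\theta(Z_i)}\le\log(1/\alpha)\bigg\}.
\end{align}
In a correct model its coverage is at least $1-\alpha$, and it is often much larger \citep{TD22,DRBW23}. \citet{SD22} quantify the excess through the limit law of the split statistic in correctly specified regular models of fixed dimension. In a misspecified model, coverage can also fall below $1-\alpha$ \citep{PBW23}.

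Theorem 1 of \citet{T25} accounts for both phenomena with one formula, which does not require a root-$n$ consistent estimator. The only proof we know is the original one. It treats the variance of the log-likelihood ratio by expanding its second moment term by term. It then treats normality separately, through a second linearization, the inequality of \citet{K63}, and Proposition 1 of \citet{TK25}. Two comparison lemmas for Gaussian distribution functions join the pieces.

Both linearizations use a step that bounds the $L^p$ norm of a projected score by its $L^2$ norm; see the bound on $\E_G[|W|^p\mid D_1]$ in the proof of Lemma 4 there. For $p>2$, the assumptions do not justify this step. Our starting point is that higher moments of the score are unnecessary. A root density is nonnegative. If it is nearly linear in two opposite directions, its derivative must therefore be bounded, up to the errors of linearization. Those errors are what the assumptions control.

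The contributions are the following: (1) We prove the Gaussian approximation from one linearization, with no Berry--Esseen inequality and no result imported from \citet{T25} or \citet{TK25}; (2) We show that the uniform Lindeberg assumption can be dropped when the model and the class of distributions are fixed; (3) We show that the finite-sample inequality needs an additional term, and supply one; (4) We apply the same argument to the bias-corrected confidence set, whose coverage theorem also needs an additional term.

Several ingredients are borrowed. Conditioning on $D_1$ and comparing two Gaussian thresholds is the plan of \citet{T25}. So is the use of the logarithmic inequality \eqref{eq:log} together with H\"older's inequality. Deducing normality from an $L^2$ linearization is the idea of the proposition of \citet{TK25} mentioned above. The Gaussian scaling bound \eqref{eq:scale} is classical; compare Lemma 3 of \citet{KD17}. Our use of nonnegativity adapts the familiar argument that, at an interior point, the derivative of a root density vanishes wherever the density does; see \citet{LC70} and \citet{P97} for the underlying theory. Related comparisons between moments of log-likelihood ratios and the Hellinger distance appear in \citet{Kaji26}.

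\section{Definitions and Main Claims}
Let $\Theta\subseteq\mathbb R^d$, and let the observations follow a distribution $G$ from a class $\mathcal G$. The target $\theta_G$ minimizes $\theta\mapsto\mathrm{KL}(G\|P_\theta)$. Each $G$ comes with a square-integrable score $\dot\ell_G$, its matrix $I_G=\E_G[\dot\ell_G\dot\ell_G^\top]$, and a positive definite curvature matrix $V_G$. Section~\ref{sec:results} states how these relate to the model.

\begin{definition}\label{def:local}
For a displacement $h$ with $\theta_G+h\in\Theta$, define the functions
\[
\xi_h=\log\frac{p_{\theta_G+h}}{p_{\theta_G}},\qquad S_h=h^\top\dot\ell_G,\qquad W_h=e^{\xi_h/2}-1,\qquad R_h=W_h-\tfrac12S_h,
\]
and the numbers
\[
s=(h^\top I_Gh)^{1/2},\qquad v=(h^\top V_Gh)^{1/2},\qquad b=-\E_G[\xi_h],\qquad \sigma^2=\mathrm{Var}_G[\xi_h].
\]
The local set of radius $\delta$ is $H_G(\delta)=\{h: s\le\delta,\ v\le\delta,\ v^2\le\delta s\}$.
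\end{definition}
Every nonzero $h\in H_G(\delta)$ has $s>0$. We write $\widehat h=\widehat\theta_1-\theta_G$, and $\widehat s,\widehat v$ for the values of $s,v$ at $\widehat h$.

\begin{definition}
For fixed $h$, the standardized statistic and its distance from normality are
\[
T_h=\frac{1}{n^{1/2}\sigma}\sum_{i\in D_2}\{\xi_h(Z_i)+b\},\qquad
\Delta_{n,G}(h)=\sup_{x\in\mathbb R}|\Pp_G(T_h\le x)-\Phi(x)|.
\]
We set $\Delta_{n,G}(h)=0$ unless $0<\sigma<\infty$, and $\Delta^{\mathrm{BE}}_{n,G}=\Delta_{n,G}(\widehat h)$.
\end{definition}

\paragraph{Main claims}
The quantity to be controlled is
\[
\mathcal E_{n,G}=\Big|\,\Pp_G(\theta_G\notin\mathrm{CI}^{\mathrm{UI}}_{n,\alpha})-\big(1-\E_G[\Phi(z_\alpha+r^{\mathrm{UI}}_{n,G})]\big)\Big|,
\qquad
z_\alpha+r^{\mathrm{UI}}_{n,G}=\frac{\log(1/\alpha)+n\widehat v^{\,2}/2}{n^{1/2}\,\widehat s},
\]
where the last ratio is $+\infty$ if $\widehat s=0$. Theorem 1 of \citet{T25} makes two assertions, under assumptions listed in the next section. The first is
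\begin{align}\label{eq:printed}
\mathcal E_{n,G}\le\min\Big\{1,\ \E_G[\Delta^{\mathrm{BE}}_{n,G}]+\inf_{0<\delta\le\delta_n}\big\{\mathcal R^{\mathrm{UI}}_{n,G}(\delta)+\tau^{\mathrm C}_{n,G}(\delta)\big\}\Big\},
\end{align}
where, for a constant $C_p$ that depends on $p$ alone,
\[
\mathcal R^{\mathrm{UI}}_{n,G}(\delta)=C_p\bigg\{\delta^2+\frac{\phi_G^{1/2}(\delta)}{\delta}+\frac{\omega_G(\delta)}{\delta^2}+\big(\max\{L_{n,G},1\}\,\nu_{G,p}(\delta)\big)^{1/2}\bigg\}.
\]
The second is
\begin{align}\label{eq:limit}
\lim_{n\to\infty}\,\sup_{G\in\mathcal G}\,\mathcal E_{n,G}=0.
\end{align}

\paragraph{Scope of this manuscript}
For a fixed model and class, we prove \eqref{eq:limit} under a subset of the original assumptions. Inequality \eqref{eq:printed} cannot be proved as stated: it fails for every $p>2$. So does \eqref{eq:limit} if the model may change freely with $n$. Theorem~\ref{thm:ui} gives corrected forms of these two statements. Corollary~\ref{cor:printed} recovers both verbatim under the moment bound used in the original proof. The entire proof of Theorem~\ref{thm:ui} consists of Section~\ref{supp:ui} and the two lemmas in Section~\ref{supp:lemmas}.

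\paragraph{Notation}
The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The norm of $L^r(G)$ is $\|\cdot\|_r$, so that $\|S_h\|_2=s$. We write $x_+=\max\{x,0\}$.

\section{Split Likelihood Ratios under Misspecification}\label{sec:results}
\subsection{Miscoverage of Universal Inference}
Fix positive numbers $\delta_n\to0$. The following are the assumptions of \citet{T25}, with the same labels. Each inequality is required for every $n$ and every $\delta\in(0,\delta_n]$.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=2cm]
\item\label{a1} For all $h$ with $s\le\delta$, we have $\|R_h\|_2^2\le\phi_G(\delta)$, and $\phi_G(\delta)/\delta^2\to0$.
\item\label{a2} For all $h$ with $v\le\delta$, we have $|b-v^2/2|\le\omega_G(\delta)$, and $\omega_G(\delta)/\delta^2\to0$.
\item\label{a3} With $\tau^{\mathrm C}_{n,G}(\delta)=\Pp_G(\widehat h\notin H_G(\delta))$, we have $\sup_{G\in\mathcal G}\tau^{\mathrm C}_{n,G}(\delta_n)\to0$.
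\item\label{a4} Let $p\ge2$ and $1/p+1/q=1/2$. For all $h$ with $s\le\delta$,
\[
\|R_h\|_p\le L_{n,G}\,\delta\quad\text{and}\quad\|\xi_h\|_q\le\nu_{G,p}(\delta),
\]
and $\max\{L_{n,G},1\}\,\nu_{G,p}(\delta)\to0$.
\item\label{a5} As $\kappa\to\infty$, we have $\sup_{G\in\mathcal G}\sup_{h:\,s=1}\E_G[S_h^2\min\{1,|S_h|/\kappa\}]\to0$.
\end{enumerate}
Three conventions are implicit in the original, and we make them explicit. First, the limits in \ref{a1}, \ref{a2} and \ref{a4} are taken as $n\to\infty$, uniformly in $G$ and $\delta\le\delta_n$. Second, $\theta_G+h$ lies in $\Theta$ for all the displacements named in these assumptions. Third, $\phi_G(\delta)/\delta^2$ and $\omega_G(\delta)/\delta^2$ are nondecreasing. The original proof uses this when it replaces the norm of $h$ by $\delta$. It can always be arranged by replacing each ratio with its supremum over $(0,\delta]$, which preserves the limits.

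Let $K_{G,p}=\sup_{h:\,s=1}\|S_h\|_p$, which may be infinite, and read $\infty\cdot0$ as $\infty$. Define
\begin{align*}
\Lambda_{n,G}(\delta)&=\min\big\{\delta/\delta_n,\ K_{G,p}\,\nu_{G,p}(\delta)\big\},\\
\eta_{n,G}(\delta)&=\delta^2+\frac{\phi_G^{1/2}(\delta)}{\delta}+\frac{\omega_G(\delta)}{\delta^2}+L_{n,G}\,\nu_{G,p}(\delta)+\Lambda_{n,G}(\delta).
\end{align*}

\begin{theorem}\label{thm:ui}
Assume \ref{a1}, \ref{a2} and \ref{a4}.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ and $G$,
\[
\mathcal E_{n,G}\le\min\Big\{1,\ \E_G[\Delta^{\mathrm{BE}}_{n,G}]+\inf_{0<\delta\le\delta_n}\big\{12\,\eta_{n,G}(\delta)+\tau^{\mathrm C}_{n,G}(\delta)\big\}\Big\}.
\]
\item If the model and $\mathcal G$ do not depend on $n$ and \ref{a3} holds, then \eqref{eq:limit} holds.
\item Let the model, its dimension and $\mathcal G$ depend on $n$, with the assumptions at index $n$ imposed on the $n$th model. Then \eqref{eq:limit} holds provided that \ref{a5} holds uniformly in $n$ and, for some $\rho_n\in(0,\delta_n]$,
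\[
\sup_{G\in\mathcal G}\,\{\Lambda_{n,G}(\rho_n)+\tau^{\mathrm C}_{n,G}(\rho_n)\}\to0.
\]
\end{enumerate}
\end{theorem}

Section~\ref{supp:ui} of the supplement contains the proof. Compared with \eqref{eq:printed}, part (i) has a numerical constant and no square root on $L_{n,G}\nu_{G,p}$, but it contains the new term $\Lambda_{n,G}$. Part (ii) does not use \ref{a5}. The last condition in part (iii) holds, with no moment condition on the score, if the estimator satisfies \ref{a3} at some radius $o(\delta_n)$. Alternatively, a moment bound absorbs the new term.

\begin{corollary}\label{cor:printed}
Suppose that $K_{G,p}\le c\max\{L_{n,G},1\}$ for a constant $c$. Under \ref{a1}, \ref{a2} and \ref{a4}, inequality \eqref{eq:printed} holds with $C_p=12(1+c)$. Under \ref{a1}--\ref{a5}, the limit \eqref{eq:limit} holds, also for models that depend on $n$.
\end{corollary}

The proof is in Section~\ref{supp:cor}. For $p=2$ the hypothesis always holds with $c=1$. For $p>2$ it is weaker than the bound $K_{G,p}\le1$ used in the original proof.

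\begin{remark}[Conservativeness]
The arithmetic--geometric mean inequality gives $z_\alpha+r^{\mathrm{UI}}_{n,G}\ge\{2\log(1/\alpha)\}^{1/2}\,\widehat v/\widehat s$ when $\widehat s>0$. If $I_G=V_G$, the limit \eqref{eq:limit} thus yields the asymptotic lower bound $\Phi(\{2\log(1/\alpha)\}^{1/2})$ on coverage found by \citet{T25}.
\end{remark}

\subsection{Miscoverage after Studentization and Bias Correction}
Let $n\ge2$, and let $\widehat V_G$ be an estimator of $V_G$ based on $D_2$. Write $\widehat\sigma^2_{\theta,\widehat\theta_1}$ for the unbiased sample variance of the summands in \eqref{eq:ui}. Following \citet{TK25}, \citet{T25} studies the set
\[
\mathrm{CI}^{\mathrm{BC}}_{n,\alpha}=\bigg\{\theta\in\Theta:\frac1n\sum_{i\in D_2}\log\frac{p_{\widehat\theta_1}(Z_i)}{p_\theta(Z_i)}+\frac12(\widehat\theta_1-\theta)^\top\widehat V_G(\widehat\theta_1-\theta)\le\frac{z_\alpha\widehat\sigma_{\theta,\widehat\theta_1}}{n^{1/2}}\bigg\}
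\]
under two further assumptions. The same conventions apply; in particular, $\nu_{G,4}(\delta)/\delta$ is nondecreasing.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=2cm,start=6]
\item\label{a6} For all $h$ with $s\le\delta$, we have $\|\xi_h\|_4\le\nu_{G,4}(\delta)$, and $\nu_{G,4}(\delta)/(n^{1/4}\delta)\to0$.
\item\label{a7} With $\tau^{\mathrm{DR}}_{n,G}(\gamma)=\Pp_G\big(n^{1/2}|\widehat h^\top(\widehat V_G-V_G)\widehat h|>\gamma\widehat s\,\big)$, we have $\sup_{G\in\mathcal G}\tau^{\mathrm{DR}}_{n,G}(\gamma_n)\to0$ for some $\gamma_n\to0$.
\end{enumerate}
The bias that remains after a quadratic correction is measured by
\[
B_{n,G}=\min\{1,\ n^{1/2}\omega_G(\widehat v)/\widehat s\,\},\qquad\text{with } B_{n,G}=1\text{ if }\widehat s=0.
\]

\begin{theorem}\label{thm:bc}
Assume \ref{a1}, \ref{a2}, \ref{a4} and \ref{a6}. For all $\delta\in(0,\delta_n]$ and $\gamma\ge0$,
\begin{align*}
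|\Pp_G(\theta_G\notin\mathrm{CI}^{\mathrm{BC}}_{n,\alpha})-\alpha|
&\le\E_G[\Delta^{\mathrm{BE}}_{n,G}]+12\,\eta_{n,G}(\delta)+\frac{24\,\nu_{G,4}(\delta)}{n^{1/4}\delta}+\tau^{\mathrm C}_{n,G}(\delta)\\
&\qquad+\gamma+\tau^{\mathrm{DR}}_{n,G}(\gamma)+\E_G[B_{n,G}].
\end{align*}
The left side tends to zero uniformly over $\mathcal G$ if, in addition, \ref{a7} and the conditions of Theorem~\ref{thm:ui}(ii) or (iii) hold, and $\sup_{G\in\mathcal G}\E_G[B_{n,G}]\to0$.
\end{theorem}

The proof is in Section~\ref{supp:bc} of the supplement.

\begin{remark}[The remaining bias]
Theorem 2 of \citet{T25} has no term $B_{n,G}$. Its proof relies on Lemma 8 there, which bounds $|\Phi(x+\lambda y)-\Phi(x+y)|$ by a multiple of $|\lambda-1|$ for all real $x,y$. That bound fails when $x=-y$ and $y\to\infty$. If $\omega_G(\delta)=O(\delta^3)$ and the two norms are comparable, then $B_{n,G}$ is negligible when $0<\widehat s=o_P(n^{-1/4})$. In the linear regression example of \citet{T25}, $\omega_G=0$ and the term vanishes.
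\end{remark}

\section{Illustration --- Necessity of the Additional Terms}\label{sec:examples}
Neither example below is used in the proofs. Both take a deterministic initial estimator, which the theorems allow.

\paragraph{A score with rare large values}
Fix $p>2$, so that $q<\infty$. For large $n$, put
\[
\varepsilon=n^{-1/4},\qquad M=\log(1/\varepsilon),\qquad\beta=\varepsilon^2/M^2.
\]
Let $G$ have mass function $g$, with mass $(1-\beta)/2$ at each of $\pm1$ and mass $\beta/2$ at each of $\pm2(1-\varepsilon)/\varepsilon$. Take $\dot\ell_G(z)=z$, so that $1\le I_G\to1$. On these four points define
\[
p_\theta(z)=\tfrac12g(z)e^{-\varepsilon\theta^2}\times
\begin{cases}(1+\theta z/2)^2e^{c(\theta)},&|\theta|\le\varepsilon,\\ 1,&|\theta|>\varepsilon,\end{cases}
\qquad c(\theta)=-\E_G\log\Big(1-\frac{\theta^2Z^2}{4}\Big).
\]
For $|\theta|\le\varepsilon$, convexity of $x\mapsto-\log(1-x)$ gives
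\[
0\le c(\theta)\le(\theta/\varepsilon)^2c(\varepsilon)\le\theta^2(1/3+1/M)\le\theta^2.
\]
The four masses therefore sum to less than one, and we place the rest at $z=0$.

By symmetry, $\E_G\log(p_\theta/p_0)=-\varepsilon\theta^2$ for all $\theta\in\mathbb R$. Hence $\theta_G=0$, and \ref{a2} holds with $V_G=2\varepsilon$ and $\omega_G=0$. Set $\delta_n=\varepsilon I_G^{1/2}$, so that $s\le\delta_n$ means $|h|\le\varepsilon$. For such $h$,
\begin{align*}
|R_h|&=(1+hZ/2)\,\big|e^{(c(h)-\varepsilon h^2)/2}-1\big|\le2h^2,\\
\|\xi_h\|_q&\le h^2+\frac{2|h|}{\varepsilon}\,\big\|\log(1-\varepsilon|Z|/2)\big\|_q\le h^2+\frac{2|h|}{\varepsilon}\,(\varepsilon+M\beta^{1/q}),
\end{align*}
where the second line uses the same convexity. Thus \ref{a1} and \ref{a4} hold with $\phi_G(\delta)=4\delta^4$, $L_{n,G}=1$ and $\nu_{G,p}(\delta_n)=O(\varepsilon+M\beta^{1/q})\to0$. The expectation in \ref{a5} is at most $1/\kappa+4M^{-2}\min\{1,2/(\varepsilon\kappa)\}$, which tends to zero as $\kappa\to\infty$, uniformly in $n$. The estimator $\widehat\theta_1=\varepsilon$ has $\tau^{\mathrm C}_{n,G}(\delta_n)=0$.

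At $h=\varepsilon$, however, the variance is about three times $s^2$:
\[
\sigma^2=(1+o(1))\varepsilon^2+2\beta\{M^2+\log^2(2-\varepsilon)\}-c(\varepsilon)^2=(3+o(1))\varepsilon^2.
\]
Since $|\xi_h+b|/\sigma=O(M/\varepsilon)=o(n^{1/2})$, Lindeberg's theorem gives $\Delta^{\mathrm{BE}}_{n,G}\to0$. Miscoverage is the event $T_h>(z_\alpha+r^{\mathrm{UI}}_{n,G})s/\sigma$, and $z_\alpha+r^{\mathrm{UI}}_{n,G}\to1$. Consequently
\[
\mathcal E_{n,G}\to\Phi(1)-\Phi(3^{-1/2})>0,
\]
while the right side of \eqref{eq:printed} tends to zero for every $C_p$.

So \ref{a1}--\ref{a5} do not imply \eqref{eq:limit} for models that depend on $n$. Moreover, the $n$th model on its own satisfies \ref{a1}, \ref{a2} and \ref{a4}, with radii $\delta_m=\delta_n\min\{1,n/m\}$. Hence no constant $C_p$ makes \eqref{eq:printed} true for all fixed models.

\paragraph{A Poisson model}
Let $P_\theta$ be the Poisson law with mean $e^\theta$, and let $G=P_0$. Here $\xi_h=h(Z-1)-b$ with $b=e^h-1-h$, so $I_G=V_G=1$ and $\sigma=|h|$. Take $\widehat\theta_1=-n^{-1/4}$, $\widehat V_G=1$ and $\delta_n=2n^{-1/4}$. For every finite $r$, we have $\|R_h\|_r=O(h^2)$ and $\|\xi_h\|_r=O(|h|)$. Also $b-h^2/2=h^3/6+O(h^4)$. Thus \ref{a1}--\ref{a7} hold with $p=4$. With $h=-n^{-1/4}$, the bias-corrected set misses $\theta_G$ exactly when
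\[
T_h>z_\alpha\widehat\sigma_{\theta_G,\widehat\theta_1}/|h|+n^{1/2}(b-h^2/2)/|h|=z_\alpha-1/6+o_P(1).
\]
Its miscoverage tends to $1-\Phi(z_\alpha-1/6)>\alpha$. Therefore $B_{n,G}$ cannot be omitted from Theorem~\ref{thm:bc}.

\section{Summary and Conclusions}
The Gaussian formula for the miscoverage of universal inference follows once the log-likelihood ratio is close in $L^2(G)$ to its score approximation. Nonnegativity of the densities gives this closeness well inside the neighborhood on which the model is regular. In a fixed model, a consistent estimator lies there with probability tending to one. Near the edge of that neighborhood the formula can fail, and a moment bound on the score restores it. Exact coverage after bias correction requires, in addition, that the nonquadratic part of the bias be small compared with the standard error.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
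\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``On the Miscoverage of Universal Inference: A Short Proof''
\end{center}

\section*{Notation}
The symbols $s,v,b,\sigma$ are those of Definition~\ref{def:local} and always refer to the current $h$. We use Lindeberg's theorem in the following form \citep[Proposition 2.27 and Lemma 2.11]{vdV98}. Suppose that $X_n$ has mean zero and variance one, and that $\E[X_n^2 1\{|X_n|>cn^{1/2}\}]\to0$ for every $c>0$. Then the distribution function of $n^{-1/2}$ times a sum of $n$ independent copies of $X_n$ converges uniformly to $\Phi$.

\section{Proof of Theorem~\ref{thm:ui}}\label{supp:ui}
\paragraph{The finite-sample bound}
The derivative of $u\mapsto\Phi(e^ux)$ is at most $(2\pi e)^{-1/2}<1/4$ in absolute value. Therefore
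\begin{align}\label{eq:scale}
|\Phi(\lambda x)-\Phi(x)|\le\tfrac14|\log\lambda|\le\tfrac12|\lambda-1|\qquad\text{for }x\in\mathbb R,\ \lambda\ge\tfrac12.
\end{align}
We show that, for any index $m$ at which the assumptions hold and any $\delta\in(0,\delta_m]$,
\begin{align}\label{eq:master}
\mathcal E_{n,G}\le\E_G[\Delta^{\mathrm{BE}}_{n,G}]+12\,\eta_{m,G}(\delta)+\tau^{\mathrm C}_{n,G}(\delta).
\end{align}
As $\mathcal E_{n,G}\le1$, part (i) is the case $m=n$, and we may assume $\eta:=\eta_{m,G}(\delta)\le1/12$.

Condition on $D_1$, which fixes $h=\widehat h$. If $h\notin H_G(\delta)$, bound the conditional error by one. If $h=0$, the error is zero. Otherwise Lemma~\ref{lem:linear} applies. Miscoverage is then the event $T_h>t^*$, and its proposed probability is $1-\Phi(t)$, where
\[
t^*=\frac{\log(1/\alpha)+nb}{n^{1/2}\sigma},\qquad t=\frac{\log(1/\alpha)+nv^2/2}{n^{1/2}s}.
\]
By the lemma and $\log(1/\alpha)>0$, the numerator of $t^*$ is that of $t$ times a factor within $2\eta$ of one. The corresponding factor for the denominators is within $6\eta\le1/2$ of one. Two applications of \eqref{eq:scale} give $|\Phi(t^*)-\Phi(t)|\le4\eta$. The conditional error is thus at most $\Delta_{n,G}(h)+4\eta$. Averaging over $D_1$ proves \eqref{eq:master}.

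\paragraph{The limit}
In case (ii), put $\rho_n=\delta_n$ and let $m_n\to\infty$ so slowly that $\delta_n/\delta_{m_n}\to0$. In case (iii), put $m_n=n$. Either way, the assumptions give
\[
\sup_{G}\,\{\eta_{m_n,G}(\rho_n)+\tau^{\mathrm C}_{n,G}(\rho_n)\}\to0.
\]
By \eqref{eq:master}, it now suffices to prove $\Delta_{n,G}(h)\to0$ along every sequence of distributions $G=G_n$ and nonzero $h=h_n\in H_G(\rho_n)$.

The scores have uniformly small tails:
\begin{align}\label{eq:tail}
\lim_{\kappa\to\infty}\,\sup_G\,\sup_{h:\,s>0}\big\|(|S_h|/s-\kappa)_+\big\|_2=0.
\end{align}
In case (ii), Lemma~\ref{lem:score} bounds this norm by $4\phi_G^{1/2}(\delta_m)/\delta_m$ once $\kappa\ge2/\delta_m$, and $m$ is arbitrary. In case (iii), use \ref{a5} and $(|x|-\kappa)_+^2\le x^2\min\{1,|x|/\kappa\}$; the supremum then runs over all the classes.

Put $X_n=(\xi_h+b)/\sigma$. Lemma~\ref{lem:linear} gives $\|\xi_h-S_h\|_2/s\to0$, $b/s\to0$ and $\sigma/s\to1$. Hence $\|X_n-S_h/s\|_2\to0$. For $c>0$ and $\kappa=cn^{1/2}/2$,
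\[
\tfrac12\big\|X_n1\{|X_n|>2\kappa\}\big\|_2\le\big\|(|X_n|-\kappa)_+\big\|_2\le\|X_n-S_h/s\|_2+\big\|(|S_h|/s-\kappa)_+\big\|_2\to0.
\]
Lindeberg's theorem gives $\Delta_{n,G}(h)\to0$. \qed

\section{Proof of Corollary~\ref{cor:printed}}\label{supp:cor}
Let $x=\max\{L_{n,G},1\}\nu_{G,p}(\delta)$. By hypothesis, $L_{n,G}\nu_{G,p}(\delta)+\Lambda_{n,G}(\delta)\le(1+c)x$. If $x\le1$, then $x\le x^{1/2}$ and so $12\eta_{n,G}(\delta)\le\mathcal R^{\mathrm{UI}}_{n,G}(\delta)$. If $x>1$, then $\mathcal R^{\mathrm{UI}}_{n,G}(\delta)>1\ge\mathcal E_{n,G}$. Thus Theorem~\ref{thm:ui}(i) gives \eqref{eq:printed}. Since $x\to0$ uniformly by \ref{a4}, part (iii) applies with $\rho_n=\delta_n$. \qed

\section{Proof of Theorem~\ref{thm:bc}}\label{supp:bc}
Condition on $D_1$. Write $h=\widehat h$, $B=B_{n,G}$, $\widehat\sigma=\widehat\sigma_{\theta_G,\widehat\theta_1}$ and $\varepsilon=\nu_{G,4}(\delta)/(n^{1/4}\delta)$. The trivial bound of one on the conditional error suffices unless
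\[
h\in H_G(\delta),\qquad B<1,\qquad\eta_{n,G}(\delta)\le1/12,\qquad\varepsilon\le1/2.
\]
In that case $h\ne0$, and Lemma~\ref{lem:linear} gives $\sigma\ge s/2$. Miscoverage is the event
\begin{align}\label{eq:bc}
T_h>z_\alpha\frac{\widehat\sigma}{\sigma}+\frac{n^{1/2}(b-v^2/2)}{\sigma}-\frac{n^{1/2}h^\top(\widehat V_G-V_G)h}{2\sigma}.
\end{align}
The middle term on the right is at most $2B$ in absolute value. The last is at most $\gamma$ in absolute value outside the event defining $\tau^{\mathrm{DR}}_{n,G}(\gamma)$.

The variance of $\widehat\sigma^2$ equals $n^{-1}\{\|\xi_h+b\|_4^4-\sigma^4(n-3)/(n-1)\}$, which is at most $2\|\xi_h+b\|_4^4/n$. By \ref{a6}, $\|\xi_h+b\|_4\le2\|\xi_h\|_4\le4n^{1/4}\varepsilon\sigma$. Markov's inequality therefore gives
\[
\Pp_G(|\widehat\sigma/\sigma-1|>\varepsilon\mid D_1)\le\varepsilon^{-1}\E_G\big[|\widehat\sigma^2/\sigma^2-1|\,\big|\,D_1\big]\le16\sqrt2\,\varepsilon\le23\varepsilon.
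\]
Outside these two events, the right side of \eqref{eq:bc} lies between the numbers $z_\alpha\pm(|z_\alpha|\varepsilon+2B+\gamma)$, which are fixed given $D_1$. By \eqref{eq:scale} and $\Phi'\le1/2$, the value of $\Phi$ at either number is within $\varepsilon+B+\gamma$ of $1-\alpha$. The conditional error is thus at most $\Delta_{n,G}(h)+24\varepsilon+B+\gamma$, plus the conditional probability of the event defining $\tau^{\mathrm{DR}}_{n,G}(\gamma)$. Averaging over $D_1$ proves the inequality.

As in \eqref{eq:master}, the argument also works with $\eta_{m,G}(\delta)$ in place of $\eta_{n,G}(\delta)$ when $\delta\le\min\{\delta_m,\delta_n\}$. For the limit, take $\gamma=\gamma_n$, and take $m=m_n$ and $\delta=\rho_n$ from Section~\ref{supp:ui}. That section also shows $\sup_G\E_G[\Delta^{\mathrm{BE}}_{n,G}]\to0$. \qed

\section{Supporting Lemmas}\label{supp:lemmas}
Neither lemma involves the sample size.

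\begin{lemma}\label{lem:score}
Let $s>0$ and $k=\delta_mh/s$. Then, $G$-almost surely,
\[
\tfrac12|S_h|\le\frac{s}{\delta_m}\big(1+|R_k|+|R_{-k}|\big).
\]
\end{lemma}
\begin{proof}
Densities are nonnegative, so $W_{\pm k}\ge-1$. Hence $\pm\frac12S_k=W_{\pm k}-R_{\pm k}\ge-1-|R_{\pm k}|$. The two signs together bound $\frac12|S_k|$, and $S_h=(s/\delta_m)S_k$.
\end{proof}

\begin{lemma}\label{lem:linear}
Assume \ref{a1}, \ref{a2} and \ref{a4} at index $m$. Let $\delta\le\delta_m$ and $\eta:=\eta_{m,G}(\delta)\le1/12$. Every nonzero $h\in H_G(\delta)$ satisfies
\[
\|\xi_h-S_h\|_2\le6\eta s,\qquad|b-v^2/2|\le\eta v^2,\qquad0\le b\le\delta s,\qquad|\sigma-s|\le6\eta s.
\]
\end{lemma}
\begin{proof}
Write $L=L_{m,G}$, $\nu=\nu_{G,p}(\delta)$ and $\Lambda=\Lambda_{m,G}(\delta)$. Let $A=\|\xi_h-S_h\|_2$, which is finite by \ref{a4}. The inequalities $w/(1+w)\le\log(1+w)\le w$ at $w=W_h$ give $0\le2W_h-\xi_h\le W_h\xi_h$. Hence
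\begin{align}\label{eq:log}
|\xi_h-S_h|\le2|R_h|+|W_h\xi_h|.
\end{align}
By Lemma~\ref{lem:score},
\[
|W_h|\le\frac{s}{\delta_m}+\Big\{|R_h|+\frac{s}{\delta_m}\big(|R_k|+|R_{-k}|\big)\Big\},
\]
and the term in braces has $L^p$ norm at most $3Ls$ by \ref{a4}. Also $\|W_h\|_p\le(L+K_{G,p})s$. Apply H\"older's inequality with the first bound if $\Lambda=\delta/\delta_m$, and with the second otherwise. Since $\|\xi_h\|_2\le s+A$, both cases give $\|W_h\xi_h\|_2\le3L\nu s+\Lambda(s+A)$. Now \eqref{eq:log} and \ref{a1} yield
\[
A\le\big\{2\phi_G^{1/2}(\delta)/\delta+3L\nu+\Lambda\big\}s+\Lambda A.
\]
As $\Lambda\le1/2$, it follows that $A\le6(\eta-\delta^2)s\le s/2$.

Next, \ref{a2} gives $|b-v^2/2|\le\omega_G(v)\le\eta v^2$, so $0\le b\le v^2\le\delta s$. Finally, $\sigma^2=\|\xi_h\|_2^2-b^2$ and $\|\xi_h\|_2\ge s-A\ge s/2$. Therefore
\[
|\sigma-s|\le A+\frac{b^2}{\|\xi_h\|_2+\sigma}\le A+2\delta^2s\le6\eta s.\qedhere
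\]
\end{proof}
\end{document}
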